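\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\ts}{\theta^\star}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Adaptive importance sampling on fine time grids:\\
the optimal rate for monotone payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive importance sampling learns a drift from the $n$ samples which also serve to compute the expectation. We ask how much variance this learning costs for $D$ Brownian motions observed at a large number $N$ of dates. Our payoffs are nonnegative and increasing in the paths, with mean at least one and a known bound on a moment of order larger than four. They may depend on an auxiliary variable which is not shifted. We show that their optimal drift lies in a cone of nonincreasing sequences. For independent assets and one payoff evaluation per sample, we find the minimax excess variance up to constants, and attain it by a stochastic algorithm projected on this cone. It tends to zero if and only if $D\log N=o(n)$. For $D\log N\le n\le DN$ it is of order $(D\log N/n)^{2/3}$, whereas the best rotation invariant algorithm in a fixed subspace only reaches the exponent $1/2$. The upper bound extends to correlated assets.
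\end{abstract}

\section{Introduction}

Pricing a path-dependent option on $D$ assets with $N$ monitoring dates amounts to computing $\E(\phi(X))$, with $X=(G,Z)$ and $G$ a standard normal vector in $\R^{ND}$. The variable $Z$ is uniform on $[0,1]$ and independent of $G$. It stands for any randomness that importance sampling leaves alone, such as jumps or default times. For every $\theta\in\R^{ND}$,
\[
H(\theta,X)=\phi(G+\theta,Z)\,e^{-\theta\cdot G-|\theta|^2/2}
\]
has mean $\E(\phi(X))$. Let $v(\theta)$ be its variance and $\ts$ the minimiser of $v$. Given independent copies $X_i=(G_i,Z_i)$ of $X$, the adaptive estimator of Arouna~\cite{Ar} and of Lapeyre and Lelong~\cite{LL} is
\[
\xi_n=\frac1n\sum_{i=1}^nH(\theta_{i-1},X_i).
\]
We call $(\theta_k)_{k\ge0}$ a \emph{rule} if $\theta_k$ is a measurable function of $(X_i,\phi(G_i+\theta_{i-1},Z_i))_{i\le k}$ and of an independent random seed. A rule thus evaluates the payoff once per sample, as crude Monte Carlo does. It may depend on $n$. For $\phi\ge0$, orthogonality of martingale increments gives
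\[
n\Var(\xi_n)=v(\ts)+\frac{\cR_n(\phi)}n,\qquad
\cR_n(\phi)=\sum_{k=0}^{n-1}\E\big(v(\theta_k)-v(\ts)\big).
\]
We refer to $\cR_n/n$ as the \emph{excess variance}.

In fixed dimension, the central limit theorem of~\cite{LL} does not see this term. Their Table~3 does. For a barrier option with $D=5$, $N=24$ and $n=10^5$, the adaptive variance is about twice that of the two-stage method. How small can the excess variance be made when the grid is fine? We compare two approaches.

\paragraph{The reduced algorithm}
The remedy used in~\cite{LL,JL} is to look for a drift in the range of a fixed matrix $A$; Lemaire and Pag\`es~\cite{LP} likewise work in a finite dimensional subspace. This lowers the noise of the stochastic algorithm, but $\ts$ is in general no longer reachable. These works leave the choice of the subspace to the user.

\paragraph{The constrained algorithm}
Many payoffs, the above barrier option among them, are increasing functions of the paths. We shall see that this confines $\ts$ to a cone. The cone has full dimension but is statistically small, which suggests projecting on it.

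\begin{algo}[Constrained adaptive importance sampling]\label{algo}
Fix $a\ge1$ and a closed convex set $K\ni0$, with Euclidean projection $\Pi_K$. Start from $z_0=\theta_0=0$ and, with $\gamma_k=1-(1-1/k)^a$, compute
\[
z_k=(1-\gamma_k)z_{k-1}+\gamma_k\Big(\theta_{k-1}+\frac1a\,G_kH(\theta_{k-1},X_k)^2\Big),
\qquad\theta_k=\Pi_K(z_k).
\]
\end{algo}

Without constraint, this is the Robbins--Monro algorithm for the gradient estimator $U^2$ of~\cite{LL}, with gain $\gamma_k/a\sim1/k$. Note that the average $z_k$ itself is never projected.

Consider the nonnegative increasing payoffs with mean at least one and a given bound on a moment of order larger than four. For independent assets, Theorem~\ref{main} shows that Algorithm~\ref{algo} minimises the worst case of $\cR_n$ over all rules, up to constants, for all $n$, $D$ and $N\ge3$. When $D\log N\le n\le DN$, Theorems~\ref{main} and~\ref{subspace} give the following worst-case excess variances, in terms of $\tau=n/(D\log N)$:
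\[
\text{best rule: }\ \tau^{-2/3},\qquad
\text{best rotation invariant rule in a subspace: }\ \sqrt{\log(e\tau)/\tau}.
\]
The optimal variance can therefore be approached with exponentially many dates. The upper bound for Algorithm~\ref{algo} also holds for correlated assets. The lower bounds use the variable $Z$. For payoffs depending on $G$ alone and $2\le n\le N^2$, we obtain the one for general rules only up to a factor $(\log n)^{2/3}$.

The convergence theory of parametric adaptive importance sampling~\cite{LL,JL,LP,DP,AM} mostly concerns a fixed dimension. For growing dimension, Beh, Shadmi and Simatos~\cite{BSS} study cross-entropy schemes with sample sizes polynomial in the dimension, and~\cite{EMS} looks for good projections of the covariance. In~\cite{ARS}, neural networks are shown to approximate the optimal drift in the Cameron--Martin space. Decreasing drifts appear in the large deviations computations of~\cite{GHS,GR} for Asian options. We have found no earlier use of this shape as a constraint, and no minimax rate for the excess variance on fine grids.

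Several of our tools are borrowed. The exponent $2/3$ is that of isotonic regression~\cite{Zh}, and its contrast with $1/2$ goes back to Donoho and Johnstone~\cite{DJ}. Projecting an unprojected average is the idea of dual averaging~\cite{Ne,DR} and of normal map methods~\cite{MQ}. Here the noise is neither Gaussian nor independent, it has few moments, and the rule chooses where the payoff is observed.

Section~\ref{sec-found} contains dimension-free estimates on the variance and on the gradient noise. In Section~\ref{sec-est}, we prove an upper bound for an arbitrary convex constraint and a lower bound for an arbitrary rule. Section~\ref{sec-cone} describes the cone attached to increasing payoffs. Finally, the rates are derived in Section~\ref{sec-app}.

\section{Foundations of the method}\label{sec-found}

\textsc{Notations}:
\begin{itemize}
\item We assume $N\ge3$ and write $x\in\R^{ND}$ as $(x^{(1)},\dots,x^{(N)})$ with $x^{(k)}\in\R^D$. Transposition is denoted by ${}^*$, the closed centred ball of radius $R$ by $B_R$, and $\cF_k=\sigma(X_1,\dots,X_k)$.
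\item The correlation matrix of the assets is $\Gamma=MM^*$, and $\kappa>0$ is its smallest eigenvalue. When $\Gamma=I$ we take $M=I$.
\item Two numbers $q>4$ and $L>1$ are fixed. Positive constants $c,C$, and those implied by $\asymp$, depend only on $q$, $L$, $a$ and a lower bound on $\kappa$. They never depend on $n$, $N$ or $D$.
\end{itemize}
We denote by $\cP$ the set of measurable payoffs satisfying
\begin{itemize}
\item[\bf(A1)] $\phi\ge0$, \ $\E(\phi(X))\ge1$ \ and \ $\E(\phi(X)^q)\le L^q$.
\end{itemize}
This is a quantitative form of the moment assumption of \cite[Theorem 5.1]{LL}.

\subsection{Regularity of the variance}

The next result follows \cite[Proposition 4.1]{LL}, keeping track of the dimension.

\begin{proposition}\label{reg}
Let $R=2\sqrt{\log L}$ and $p=1+q/4>2$. There is $\Lambda=\Lambda(q,L)\ge1$ such that, for every $\phi\in\cP$:
\begin{enumerate}
\item[(i)] $\nabla^2v\ge I$ everywhere, $|\ts|\le R$ and $\nabla v(\theta)=-\E(GH(\theta,X)^2)$;
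\item[(ii)] on $B_R$, we have $\nabla^2v\le\Lambda I$ and $\E(H(\theta,X)^{2p})\le\Lambda^p$.
\end{enumerate}
\end{proposition}

\begin{proof}
A change of variable gives, for $r\ge1$,
\begin{equation}\label{moments}
\E(H(\theta,X)^r)=\E\big(\phi(X)^re^{(r-1)(-\theta\cdot G+|\theta|^2/2)}\big).
\end{equation}
Let $V=v+\E(\phi(X))^2\ge1$ be the case $r=2$. The function $\log V-|\theta|^2/2$ is the logarithm of a finite Laplace transform, so it is smooth and convex. Hence $\nabla^2V\ge V\,\nabla^2\log V\ge I$, and
$|\ts|^2/2\le\log V(0)-\log V(\ts)\le2\log L$.
Differentiating~\eqref{moments} and shifting $G$ by $\theta$ gives the gradient.\footnote{In the arXiv version of~\cite{LL}, the term $+|A\theta|^2$ in the exponent of $U^2$ should read $-|A\theta|^2$.} For a unit vector $u$,
\[
u^*\nabla^2v(\theta)u=\E\big(\phi(X)^2\,[1+(u\cdot(\theta-G))^2]\,e^{-\theta\cdot G+|\theta|^2/2}\big).
\]
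Apply H\"older's inequality to this formula, and to~\eqref{moments} with $r=2p<q$. Only the Gaussian variables $u\cdot G$ and $\theta\cdot G$ are involved, which proves (ii).
\end{proof}

From now on, $a\ge\Lambda$ is fixed. We shall often use the consequence of (i)
\begin{equation}\label{strong}
\sum_{k<n}\E|\theta_k-\ts|^2\le2\cR_n(\phi).
\end{equation}

\subsection{A comparison inequality for the gradient noise}

The second moment of $GH^2$ grows with $ND$, so the usual Lyapunov argument is of no help. We compare this vector with a Gaussian one instead, although $H$ depends on $G$. The lemma is related to the multiplier inequalities of Mendelson~\cite{Me}, but its form allows it to be iterated along a martingale.

\begin{lemma}\label{compare}
There are a constant $C_p$ and a positive random variable $Q$, whose law depends only on $p>2$, with $\E(Q^2)\le C_p$ and the following property. Let $G$ be standard normal and let $Y\ge0$ satisfy $\E(Y^p)\le1$, the joint law being arbitrary. Let $\Phi$ be convex with a $2$-Lipschitz gradient. Then, for $\alpha>0$,
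\[
\E\,\Phi\big(\alpha(YG-\E(YG))\big)\le\E\,\Phi(\alpha QG')+C_p\alpha^2,
\]
where $G'$ is a copy of $G$ independent of $Q$.
\end{lemma}

\begin{proof}
Replacing $\Phi$ by $\alpha^{-2}\Phi(\alpha\,\cdot)$, we may take $\alpha=1$. Both random vectors are centred, so we may subtract an affine function and assume $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Then $\Phi\ge0$, and $\Phi(bx)\ge b\Phi(x)$ for $b\ge1$. Moreover,
\[
0\le\Phi\big(x-\tfrac12\nabla\Phi(x)\big)\le\Phi(x)-\tfrac14|\nabla\Phi(x)|^2,
\]
so $\sqrt\Phi$ is $1$-Lipschitz. As $|\E(YG)|\le\|Y\|_2\le1$, we get $\Phi(YG-\E(YG))\le2\Phi(YG)+2$.

Let $A_0=\{Y\le1\}$ and $A_j=\{2^{j-1}<Y\le2^j\}$ for $j\ge1$, so that $\P(A_j)\le2^{-(j-1)p}$. On $A_j$ we have $\Phi(YG)\le f_j^2$, where $f_j=\Phi(2^jG)^{1/2}$ is a $2^j$-Lipschitz function of $G$. Choose $r>1$ with $p(1-1/r)>2$. Gaussian concentration gives $\|f_j-\E f_j\|_{2r}\le C_r2^j$ in every dimension. By H\"older's inequality,
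\[
\E(\one_{A_j}f_j^2)\le2\P(A_j)\E(f_j^2)+2C_r^2\,4^j\,\P(A_j)^{1-1/r}.
\]
The last term is summable in $j$. Let $Q_0$ take the value $2^j$ with probability $(1-2^{-p})2^{-jp}$, $j\ge0$; it is square integrable. With $b=2^{p+2}/(1-2^{-p})$, we obtain
\[
\E\,\Phi(YG-\E(YG))\le b\,\E\,\Phi(Q_0G')+C_p\le\E\,\Phi(bQ_0G')+C_p.
\]
It remains to set $Q=bQ_0$ and to enlarge $C_p$.
\end{proof}

\section{Estimation of the optimal drift}\label{sec-est}

\subsection{An upper bound for any convex constraint}

Let $K$ be closed and convex with $0\in K\subset B_R$. For $\bar\theta\in K$, define
\[
\Omega(x)=\sup_{u\in K-\bar\theta}\big(2x\cdot u-|u|^2\big),\qquad
\omega_k(\bar\theta)=\E\,\Omega(G/\sqrt k).
\]
This is a Gaussian version of the offset complexity of~\cite{LRS}.

\begin{theorem}\label{oracle}
For all $\phi\in\cP$, $\bar\theta\in K$ and $k\ge1$, Algorithm~\ref{algo} satisfies
\[
\E\big(v(\theta_{k-1})-v(\ts)\big)\le C\Big(|\bar\theta-\ts|^2+\omega_k(\bar\theta)+\frac1k\Big).
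\]
\end{theorem}

\begin{proof}
We have $\Omega(x)=|x|^2-\dist(x,K-\bar\theta)^2$. Thus $\Omega$ is convex, with the $2$-Lipschitz gradient $2\Pi_{K-\bar\theta}$. Since $K-\bar\theta$ is convex and contains $0$,
\begin{equation}\label{Omega}
|\Pi_{K-\bar\theta}(x)|^2\le\Omega(x),\qquad
\Omega(bx)\le\max(1,b^2)\,\Omega(x)\quad(b\ge0).
\end{equation}
The first inequality holds because $u=\Pi_{K-\bar\theta}(x)$ satisfies $x\cdot u\ge|u|^2$. For the second one, use convexity if $b\le1$, and replace $u$ by $u/b$ in the supremum if $b\ge1$.

Set $\alpha_{i,k}=(i^a-(i-1)^a)/k^a$ for $1\le i\le k$. These weights add up to one and $\sum_i\alpha_{i,k}^2\le a/k$. Let $Y_i=H(\theta_{i-1},X_i)^2/a$ and $\mathcal T(\theta)=\theta-\nabla v(\theta)/a$. Solving the recursion gives
\[
z_k=\sum_{i\le k}\alpha_{i,k}\mathcal T(\theta_{i-1})+S_k,\qquad
S_k=\sum_{i\le k}\alpha_{i,k}\big(Y_iG_i-\E(Y_iG_i|\cF_{i-1})\big).
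\]
By Proposition~\ref{reg}, $\E(Y_i^p|\cF_{i-1})\le1$. Take independent copies $(Q_i,G'_i)$ of $(Q,G')$, independent of the samples. For $i=k,k-1,\dots,1$ in turn, we replace the $i$-th term of $S_k$ by $\alpha_{i,k}Q_iG_i'$. At each step, Lemma~\ref{compare} applies to a translate of $\Omega$, conditionally on $\cF_{i-1}$ and $(Q_j,G_j')_{j>i}$. Hence
\[
\E\,\Omega(S_k)\le\E\,\Omega\Big(\sum_i\alpha_{i,k}Q_iG'_i\Big)+\frac{aC_p}k .
\]
Given the $Q_i$, the last sum has the law of $\sigma G$, with $\sigma^2=\sum_i\alpha_{i,k}^2Q_i^2$ and $\E(k\sigma^2)\le aC_p$. So~\eqref{Omega} yields $\E\,\Omega(S_k)\le C(\omega_k(\bar\theta)+1/k)$.

The map $\mathcal T$ fixes $\ts$ and is $(1-1/a)$-Lipschitz on $B_R$. Comparing $\theta_k=\Pi_K(z_k)$ with $\Pi_K(\bar\theta+S_k)$, we find
\[
|\theta_k-\ts|\le\Big(1-\frac1a\Big)\sum_{i\le k}\alpha_{i,k}|\theta_{i-1}-\ts|
+2|\bar\theta-\ts|+\Omega(S_k)^{1/2}.
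\]
Write $\varepsilon_k=\|\theta_{k-1}-\ts\|_{L^2}$ and $r_k^2=|\bar\theta-\ts|^2+\omega_k(\bar\theta)+1/k$. Then
\[
\varepsilon_{k+1}\le\Big(1-\frac1a\Big)\sum_{i\le k}\alpha_{i,k}\varepsilon_i+Cr_k,
\]
and $r_i\le\sqrt{k/i}\,r_k$ for $i\le k$ by~\eqref{Omega}. Furthermore,
\[
\sum_{i\le k}\alpha_{i,k}\sqrt{k/i}\le\int_0^1ax^{a-3/2}dx=\frac{2a}{2a-1}.
\]
Put $\beta=(2a-2)/(2a-1)<1$. If $\varepsilon_i\le Br_i$ for all $i\le k$, we deduce that
\[
\varepsilon_{k+1}\le(\beta B+C)\sqrt{1+1/k}\;r_{k+1}.
\]
Choose $k_0$ with $\beta\sqrt{1+1/k_0}<1$, then $B\ge2R\sqrt{k_0}$ with $(\beta B+C)\sqrt{1+1/k_0}\le B$. For $k\le k_0$ we have $\varepsilon_k\le2R\le Br_k$, and induction extends the bound $\varepsilon_k\le Br_k$ to all $k$. We conclude with $v(\theta)-v(\ts)\le\Lambda|\theta-\ts|^2/2$ on $B_R$.
\end{proof}

\subsection{A lower bound for any rule}

A rule observes the payoff exactly, so the noise needed for a lower bound has to be built into $\phi$. Let $0<s\le1$. A \emph{mask of level $s$} is a pair of measurable maps $f,\chi$ on $\R^{ND}\times[0,1]$, where $f$ is real valued and $\chi$ takes countably many values, called cells. We require that, for every $\theta$, the variable $\chi(G+\theta,Z)$ hits each cell with probability at most $n^{-5}$. Given $b\in\R^{ND}$ and a family $\zeta$ of numbers in $[-1,1]$ indexed by the cells, set
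\[
\phi_{b,\zeta}(x,z)=\exp\big(b\cdot x+f(x,z)+s\,\zeta_{\chi(x,z)}\big).
\]

\begin{proposition}\label{lower}
Let $e_1,\dots,e_d$ be orthonormal vectors such that $f$ and $\chi$ are invariant under translations of $x$ along each $e_j$. Let $0<\delta\le s$, and let $y\mapsto b(y)$ be a $C^1$ map on $[-\delta,\delta]^d$. Assume that its Jacobian matrix $b'$ has operator norm at most $\sqrt2$, that $e_j\cdot(b(y)-b(0))=y_j$ for all $j$, and that all the payoffs $\phi_{b(y),\zeta}$ belong to $\cP$. Then every rule satisfies
\[
\sup_{y,\zeta}\cR_n(\phi_{b(y),\zeta})\ge c\,d\,s^2\log(1+n\delta^2/s^2).
\]
\end{proposition}

\begin{proof}
Denote the supremum by $\cR$ and let $\varkappa=n\delta^2/s^2\le n$. We may assume $\cR\le d\log(1+\varkappa)$.

With $\beta=e_j\cdot b(y)$, the payoff is $e^{\beta\,e_j\cdot x}$ times a function which does not involve $e_j\cdot x$. By~\eqref{moments}, $V(\theta)$ is then $e^{(e_j\cdot\theta-\beta)^2}$ times a function which does not involve $e_j\cdot\theta$. Therefore
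\begin{equation}\label{identify}
e_j\cdot(\ts-b(0))=y_j .
\end{equation}

Draw the $y_j/\delta$ and the entries of $\zeta$ independently from the density $g(u)=\cos^2(\pi u/2)$ on $[-1,1]$. This density is $C^1$ on $\R$ and its Fisher information is $\pi^2$. At step $i$, the rule knows the cell $\chi_i=\chi(G_i+\theta_{i-1},Z_i)$, and seeing the payoff amounts to seeing $b(y)\cdot(G_i+\theta_{i-1})+s\zeta_{\chi_i}$. Let $\nu$ be the first step at which a cell is repeated. Then $\P(\nu\le n)\le n^{-3}$.

Put $\tilde\theta_k=\theta_k\one_{\{k<\nu\}}$. Let $\zeta'_i=\zeta_{\chi_i}$ for $i<\nu$, and let $\zeta'_i$ be a fresh draw from $g$ for $i\ge\nu$. No entry of $\zeta$ is used twice. Hence the $\zeta'_i$ are i.i.d.\ and independent of $y$, of the seed and of the samples. The vector $\tilde\theta_k$ is a function of the seed and of $(X_i,\Xi_i)_{i\le k}$, where
\[
\Xi_i=b(y)\cdot(G_i+\tilde\theta_{i-1})+s\zeta'_i .
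\]
Let $\hat y_k$ be the projection of $(e_j\cdot(\tilde\theta_k-b(0)))_{j\le d}$ on the cube $[-\delta,\delta]^d$. By~\eqref{strong} and~\eqref{identify},
\begin{equation}\label{up}
\sum_{k<n}\E|\hat y_k-y|^2\le2\cR+4d\delta^2n^{-2}.
\end{equation}

We now follow the proof of the van Trees inequality~\cite{GL}. The joint density of $y$ and of the first $k$ observations is $C^1$ in $y$ and vanishes on the boundary of the cube. Its logarithmic gradient $\mathcal S_k$ in $y$ is the score of the prior minus
\[
\frac1s\sum_{i\le k}\frac{g'}g(\zeta'_i)\,b'(y)^*(G_i+\tilde\theta_{i-1}).
\]
These $k+1$ terms are orthogonal. As $\sum_{i\le k}\E|\tilde\theta_{i-1}|^2\le2kR^2+4\cR$ by~\eqref{strong},
\[
\E|\mathcal S_k|^2\le\frac{\pi^2d}{\delta^2}+\frac{2\pi^2}{s^2}(kd+2kR^2+4\cR)
\le\frac{Cd}{s^2}\Big(k+\frac n\varkappa\big(1+\log(1+\varkappa)\big)\Big).
\]
Integration by parts gives $\E((\hat y_k-y)\cdot\mathcal S_k)=d$, whence $\E|\hat y_k-y|^2\ge d^2/\E|\mathcal S_k|^2$. Summing over $k$,
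\[
\sum_{k<n}\E|\hat y_k-y|^2\ge c\,ds^2\log\Big(1+\frac{\varkappa}{1+\log(1+\varkappa)}\Big)
\ge\frac c2\,ds^2\log(1+\varkappa),
\]
where we used $\log(1+\varkappa)\le\sqrt{1+\varkappa}$. Since $\delta^2=s^2\varkappa/n\le2s^2\log(1+\varkappa)$, the last term of~\eqref{up} can be absorbed as soon as $n$ exceeds a constant $n_0$. For $n\le n_0$, the step $k=0$ suffices: $\tilde\theta_0=\theta_0$, so $2\cR\ge\E|\hat y_0-y|^2\ge d\delta^2/\pi^2=ds^2\varkappa/(\pi^2n)$.
\end{proof}

\section{The example of increasing payoffs}\label{sec-cone}

\subsection{The shape of the optimal drift}

Let $W_k^i(x)=\sum_{r\le k}(Mx^{(r)})^i$. Up to a constant factor, $W^i_k(G)$ is the $i$-th Brownian motion at the $k$-th date of a regular grid. We denote by $\cP^\uparrow$ the set of the $\phi\in\cP$ satisfying
\begin{itemize}
\item[\bf(A2)] $\phi(x,z)\le\phi(x',z)$ whenever $W_k^i(x)\le W_k^i(x')$ for all $i$ and $k$.
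\end{itemize}
No continuity is required. In the Black--Scholes model, (A2) holds for Asian, digital, fixed strike lookback and down-and-out calls on baskets with positive weights. The corresponding puts and the exchange options reduce to this case by changing the signs of some Brownian motions. Define the cone
\[
\cC=\big\{\theta:\ \theta^{(k)}=M^*\lambda_k,\quad
\lambda^i_1\ge\lambda^i_2\ge\dots\ge\lambda^i_N\ge0\ \text{ for all }i\le D\big\}.
\]

\begin{proposition}\label{shape}
If $\phi\in\cP^\uparrow$, then $\ts\in K^\uparrow:=\cC\cap B_R$.
\end{proposition}

\begin{proof}
Let $F(y)=\E(\phi(G+y,Z)^2)$. By~\eqref{moments}, $V(\theta)=e^{|\theta|^2}F(-\theta)$. Hence $F$ is smooth, and $\nabla V(\ts)=0$ reads
\begin{equation}\label{foc}
\ts=\frac{\nabla F(-\ts)}{2F(-\ts)} .
\end{equation}
The linear forms $W^i_k$ are a system of coordinates on $\R^{ND}$, and $F$ is nondecreasing in each of them. So $\nabla F$ is a nonnegative combination of the vectors $\nabla W_k^i$, which all belong to $\cC$.
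\end{proof}

When $\Gamma=I$, projecting on $K^\uparrow$ means running an isotonic regression for each asset, taking positive parts and rescaling. With the pool adjacent violators algorithm this takes $O(ND)$ operations, like the simulation of one path. For a general $\Gamma$, one has to solve a convex quadratic program.

\subsection{The size of the cone}\label{sec-haar}

Let $J=\lfloor\log_2(N+1)\rfloor\ge2$ and consider the blocks $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $0\le j\le J$. They cover $\{1,\dots,N\}$, which contains all of them but the last. For $0\le r<j$, cut $I_j$ into $2^r$ intervals of length $2^{j-r}$. Each interval carries a \emph{Haar vector of level $r$}, equal to $2^{-(j-r)/2}$ on its first half and to the opposite on its second half. Together with the normalised indicators of the blocks, these vectors form an orthonormal basis. A nonnegative nonincreasing sequence $\lambda$, extended by zero, satisfies
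\begin{equation}\label{dyadic}
\sum_j2^j\lambda_{2^j}^2\le2|\lambda|^2 .
\end{equation}
With a resolution $\mu\in[1,N]$ we associate
\[
\ell(\mu)=\log(eN/\mu),\qquad m=\min(\lfloor\log_2\mu\rfloor,J-2).
\]
Then $\mu/8\le2^m\le\mu$ and $J-m-1\asymp\ell(\mu)$.

\begin{lemma}\label{width}
Let $K=K^\uparrow$, $\bar\theta\in K$ and $t=k/D$. Then $\omega_k(\bar\theta)\le N/t$ and, for all $\mu\in[1,N]$,
\[
\omega_k(\bar\theta)\le C\Big(\frac{\mu\,\ell(\mu)}t+\sqrt{\frac{\ell(\mu)}{\mu t}}\Big).
\]
\end{lemma}

\begin{proof}
The first bound follows from $\Omega(x)\le|x|^2$. Let $\theta\in K$ correspond to $\lambda$, so that $|\lambda|\le R/\sqrt\kappa$. For a Haar vector $h$ of level $r$ in $I_j$, the number $|\lambda^i\cdot h|$ is at most $2^{(j-r)/2}$ times the oscillation of $\lambda^i$ on the support of $h$. Within $I_j$, these oscillations add up to at most $\lambda^i_{2^j}$. For $r\ge m$, the Cauchy--Schwarz inequality and~\eqref{dyadic} give
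\begin{equation}\label{l1}
\sum_{i\le D}\ \sum_{h\text{ of level }r}|\lambda^i\cdot h|
\le\sum_{i\le D}\sum_{j=r+1}^J2^{(j-r)/2}\lambda^i_{2^j}
\le C\,2^{-r/2}\sqrt{D\ell(\mu)} .
\end{equation}
Let $u=\theta-\bar\theta$ and $\Delta=\lambda-\bar\lambda$, so that $|\Delta|\le|u|/\sqrt\kappa$. For each $i$, the sequence $g^i=((MG^{(j)})^i)_{j\le N}$ is standard normal; extend it by independent standard normal variables. Give the threshold $\beta_h=r-m$ to a Haar vector of level $r\ge m$, and $\beta_h=0$ to the other basis vectors. There are at most $2^m(J-m+2)$ of the latter. Then
\[
G\cdot u=\sum_{i,h}(g^i\cdot h)(\Delta^i\cdot h)\le\sum_{i,h}\beta_h|\Delta^i\cdot h|+S|\Delta|,
\qquad S^2=\sum_{i,h}(|g^i\cdot h|-\beta_h)_+^2 .
\]
By~\eqref{l1}, the sum involving $\beta_h|\Delta^i\cdot h|$ is at most $C\sqrt{D\ell(\mu)/\mu}$. Each term of $S^2$ has mean at most $e^{-\beta_h^2/2}$, so
\[
\E(S^2)\le D2^m(J-m+2)+D(J-m)\sum_{r\ge m}2^re^{-(r-m)^2/2}\le CD\mu\,\ell(\mu).
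\]
Maximising over $|u|$ gives $\Omega(G/\sqrt k)\le C\sqrt{D\ell(\mu)/(\mu k)}+S^2/(\kappa k)$, and the result follows.
\end{proof}

\section{Application to fine time grids}\label{sec-app}

\subsection{The optimal rate}

For $0<t\le N^3$, let $\ell_t=\log(eN^3/t)$. Define
\[
\Psi(t)=\begin{cases}
\min\big(t,\ t^{1/3}\ell_t^{2/3}\big)&\text{if }t\le N^3,\\
N\log(et/N^3)&\text{if }t>N^3.
\end{cases}
\]

\begin{theorem}\label{main}
Let $n,D\ge1$ and $N\ge3$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{algo} with $K=K^\uparrow$ satisfies $\sup_{\phi\in\cP^\uparrow}\cR_n(\phi)\le C\,D\,\Psi(n/D)$.
\item[(ii)] If $\Gamma=I$, every rule satisfies $\sup_{\phi\in\cP^\uparrow}\cR_n(\phi)\ge c\,D\,\Psi(n/D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\ell_t\le t\le N^3$, set $\mu_t=(t/\ell_t)^{1/3}\in[1,N]$. Then
\begin{equation}\label{mut}
\ell(\mu_t)=\tfrac13(2+\ell_t+\log\ell_t)\in[\ell_t/3,\ell_t].
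\end{equation}

(i) Let $\rho(t)=\min(1,(\ell_t/t)^{2/3})$ for $t\le N^3$ and $\rho(t)=N/t$ beyond. This function is nonincreasing and $1/k\le\rho(k/D)$. By Proposition~\ref{shape}, we may take $\bar\theta=\ts$ in Theorem~\ref{oracle}. With $t=k/D$, we get
\[
\E\big(v(\theta_{k-1})-v(\ts)\big)\le C\rho(t).
\]
Indeed, this is the first bound of Lemma~\ref{width} if $t>N^3$, and its second bound with $\mu=\mu_t$ if $\ell_t\le t\le N^3$. If $t<\ell_t$, it holds because $v-v(\ts)$ is bounded on $B_R$. Hence $\cR_n\le CD\int_0^{n/D}\rho$. Finally $\int_0^t\rho\le C\Psi(t)$, since for $t\le N^3$
\[
\int_0^t(\ell_u/u)^{2/3}du=t^{1/3}\int_0^1x^{-2/3}\big(\ell_t+\log(1/x)\big)^{2/3}dx\le Ct^{1/3}\ell_t^{2/3}.
\]

(ii) Let $\varrho^2=(\log L)/(2q)$ and $s=\min(1,\frac14\log L)$. We use the mask
\begin{equation}\label{mask}
f=s,\qquad\chi(x,z)=\lfloor n^5z\rfloor .
\end{equation}
If $|b|\le\varrho$, then $\E(\phi_{b,\zeta})\ge1$ and $\|\phi_{b,\zeta}\|_q\le e^{q\varrho^2/2+2s}\le L$. So $\phi_{b,\zeta}\in\cP$, and $\phi_{b,\zeta}\in\cP^\uparrow$ if moreover $b\in\cC$.

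Fix $\mu\in[1,N]$. As directions $e_{i,h}$, take for each asset $i$ the Haar vectors $h$ of level $m$ in $I_{m+1},\dots,I_{J-1}$. Their number is
\begin{equation}\label{dmu}
d=D\,2^m(J-m-1)\asymp D\mu\,\ell(\mu).
\end{equation}
Write $\one_k$ for the indicator of $\{1,\dots,k\}$. Such a vector $h$ in $I_j$ has the form
\begin{equation}\label{three}
h=2^{-(j-m)/2}(2\cdot\one_{k_2}-\one_{k_1}-\one_{k_3}),\qquad1\le k_1<k_2<k_3<2^{j+1}.
\end{equation}
Let $\bar h$ be the same expression with plus signs, and define the component of $b(y)$ on asset $i$ by
\[
b^i(y)=\sum_h(\delta\bar h+y_{i,h}h),\qquad|y_{i,h}|\le\delta .
\]
Each summand is nonnegative and nonincreasing, so $b(y)\in\cC$. On a block $I_{j'}$,
\[
0\le b^i(y)\le8\delta\sum_{j\ge\max(j',m+1)}2^m2^{-(j-m)/2}\le C\delta\,2^{3m/2}\,2^{-\max(j',m+1)/2}.
\]
It follows that $|b(y)|^2\le C\delta^2D\mu^3\ell(\mu)$. Choose $\delta^2=c_0/(D\mu^3\ell(\mu))$. As $\mu^3\ell(\mu)$ increases with $\mu$, we have $\delta^2\le c_0/\log(eN)$. For a small constant $c_0$, we thus get $|b(y)|\le\varrho$ and $\delta\le s$. With $t=n/D$, Proposition~\ref{lower} yields
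\begin{equation}\label{lowmu}
\sup_{\cP^\uparrow}\cR_n\ge c\,Ds^2\,\mu\,\ell(\mu)\log\Big(1+\frac{t}{s^2\mu^3\ell(\mu)}\Big).
\end{equation}
Since $s\le1$ is a constant, it remains to check that for all $t>0$
\begin{equation}\label{supmu}
\sup_{\mu\in[1,N]}\mu\,\ell(\mu)\log\Big(1+\frac t{\mu^3\ell(\mu)}\Big)\ge c\,\Psi(t).
\end{equation}
If $t>N^3$, take $\mu=N$. If $\ell_t\le t\le N^3$, take $\mu=\mu_t$ and use~\eqref{mut}. If $t<\ell_t$, then $t\le3\log(eN)$ and $\mu=1$ gives at least $t/4$.
\end{proof}

Observe that $\Psi(t)/t\to0$ if and only if $t/\log N\to\infty$. For independent assets, the excess variance can therefore vanish uniformly on $\cP^\uparrow$ exactly when $D\log N=o(n)$. The confidence intervals of \cite[Corollary 2.4]{LL} remain valid in this regime.

\begin{corollary}[Confidence intervals in growing dimension]
Let $N$, $D$, $\Gamma$ and $\phi\in\cP^\uparrow$ vary with $n$. Assume that $D\log N=o(n)$ and that $\kappa$ and $v(\ts)$ stay bounded away from zero. Run Algorithm~\ref{algo} with $K=K^\uparrow$ and set $\sigma_n^2=\frac1n\sum_{i\le n}H(\theta_{i-1},X_i)^2-\xi_n^2$. Then $\sigma_n^2-v(\ts)\to0$ in probability, and $\sqrt n\,(\xi_n-\E(\phi(X)))/\sigma_n$ converges in law to $\mathcal N(0,1)$.
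\end{corollary}

\begin{proof}
By Theorem~\ref{main}, $\frac1n\sum_{k<n}v(\theta_k)-v(\ts)\to0$ in $L^1$. By Proposition~\ref{reg}, the variables $H(\theta_{i-1},X_i)$ have bounded conditional fourth moments. Hence $\xi_n-\E(\phi(X))$ and $\frac1n\sum_i(H(\theta_{i-1},X_i)^2-V(\theta_{i-1}))$ tend to zero in $L^2$, which gives the first claim. The same moment bound gives Lindeberg's condition. The second claim then follows from the central limit theorem for martingale arrays \cite[Corollary 3.1]{HH}.
\end{proof}

\begin{remark}
Assertion (i) extends to the $\phi\in\cP$ such that $\phi^2=\psi_1-\psi_2$, where the $\psi_j$ satisfy (A2) and $\|\psi_j(X)\|_2\le L'$. This covers up-and-out and double barrier calls. Indeed, the gradient of $y\mapsto\E(\psi_j(G+y,Z))$ belongs to $\cC$, and its norm is at most $CL'$ on $B_R$ by the Cauchy--Schwarz inequality. Since $F(-\ts)\ge e^{-R^2}$, Equation~\eqref{foc} places $\ts$ in
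\[
K=\big((\cC\cap B_{CL'})-(\cC\cap B_{CL'})\big)\cap B_R .
\]
The proof of Lemma~\ref{width} applies to this set, with~\eqref{l1} used for four monotone sequences instead of two. The constants now also depend on $L'$.
\end{remark}

\subsection{Payoffs without auxiliary variable}

The noise can also be hidden in the path itself, at the cost of a logarithm. Lower bounds for learning monotone Boolean functions rest on a similar idea~\cite{BBL}.

\begin{theorem}
Assume $\Gamma=I$ and $2\le n\le N^2$. For every rule, the supremum of $\cR_n(\phi)$ over the $\phi\in\cP^\uparrow$ which do not depend on $z$ is at least $c\,D\,\Psi(n/D)/(\log n)^{2/3}$.
\end{theorem}

\begin{proof}
Only the mask has to be changed. Let $j_n=\lceil\frac14\log_2n\rceil$, so that $2^{j_n}-1\le\sqrt n\le N$, and let $\eta=2^{-20}$. For $u\in[0,1]^{j_n}$ to be chosen and $1\le j\le j_n$, set
\[
\beta_j(x)=\frac{W^1_{2^j-1}(x)}{\sqrt{2^j-1}},\qquad
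\chi^j(x)=\lfloor\beta_j(x)/\eta+u_j\rfloor,\qquad\Sigma=\sum_j\chi^j .
\]
Take $\chi=(\chi^j)_j$, $f=2s(\Sigma-\E\,\Sigma(G))+s$ and $s=c_1/\sqrt{j_n}$. Haar vectors sum to zero on every block, so $f$ and $\chi$ are invariant along them. Given the previous ones, $\beta_j(G+\theta)$ is Gaussian with variance at least $1/2$, hence has a density bounded by one. Each cell therefore has probability at most $\eta^{j_n}\le n^{-5}$.

Let $b\in\cC\cap B_\varrho$. When the path is raised, either the cell is unchanged or $\Sigma$ gains at least one. In the latter case $f$ gains at least $2s$, while $s\zeta_\chi$ loses at most $2s$. So $\phi_{b,\zeta}$ satisfies (A2). Jensen's inequality gives $\E(\phi_{b,\zeta})\ge1$.

To bound the moment of order $q$, let $\alpha=4qs$ and draw $u$ uniformly. Given $G$, the rounding errors $\chi^j-\beta_j/\eta$ are independent and centred, and each lies in an interval of length one. Also $\Var(\sum_j\beta_j(G))\le\sum_{j,j'}2^{-|j-j'|/2}\le6j_n$. By Hoeffding's lemma, the average over $u$ of $\E\cosh(\alpha\Sigma(G))$ is at most $e^{C\alpha^2j_n}$. Fix $u$ for which this bound holds. Then
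\[
\E\big(e^{\alpha(\Sigma-\E\Sigma)}\big)\le\E(e^{\alpha\Sigma})\,\E(e^{-\alpha\Sigma})
\le\big(\E\cosh(\alpha\Sigma)\big)^2\le e^{Cc_1^2}.
\]
For $c_1$ small, $\|e^{f+s\zeta_\chi}\|_{2q}\le\sqrt L$. As $\|e^{b\cdot G}\|_{2q}\le\sqrt L$, we get $\phi_{b,\zeta}\in\cP^\uparrow$.

Since $s^2\ge c/\log N$, the condition $\delta\le s$ still holds for $c_0$ small, and~\eqref{lowmu} is valid for these payoffs. If $N$ is bounded, then $s$ is bounded below and we conclude as before. Otherwise we may assume $s^{-2}\le\sqrt N$. Then $t=n/D\le N^2$ satisfies $t/s^2\le N^3$ and $\ell_{t/s^2}\ge\ell_t/2$. By~\eqref{lowmu} and~\eqref{supmu}, the supremum is at least $cDs^2\Psi(t/s^2)\ge\frac c2Ds^{4/3}\Psi(t)$.
\end{proof}

\subsection{The best reduced algorithm}

Say that a rule is \emph{reduced} if there is a linear subspace $\cE$, independent of the payoff, with two properties. First, all the $\theta_k$ belong to $\cE$. Second, $\cR_n(\phi)$ is unchanged when $\phi(x,z)$ is replaced by $\phi(Ox,z)$, for every orthogonal matrix $O$ fixing $\cE^\perp$ pointwise.

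The estimator $\xi^2$ of~\cite{LL} comes from a reduced rule, whatever the gain sequence, if it starts from zero, is truncated on centred balls, and $A^*A$ is a multiple of the identity. Both matrices used in their experiments have this property. Algorithm~\ref{algo} with $K=\cE\cap B_R$ is also reduced.

\begin{theorem}\label{subspace}
Assume $\Gamma=I$ and $D\log N\le n\le DN$, and let $\tau=n/(D\log N)$. Then
\[
\inf_{\text{reduced rules}}\ \sup_{\cP^\uparrow}\frac{\cR_n}n\asymp\sqrt{\frac{\log(e\tau)}\tau},
\qquad\text{whereas}\qquad
\inf_{\text{all rules}}\ \sup_{\cP^\uparrow}\frac{\cR_n}n\asymp\tau^{-2/3}.
\]
The first rate is attained by drifts which are piecewise constant on a geometric grid.
\end{theorem}

\begin{proof}
The second estimate is Theorem~\ref{main}, since $\ell_{n/D}\asymp\log N$ here. Let $\mu=\sqrt{\tau/\log(e\tau)}\in[1,\sqrt N]$, and let $d$ be given by~\eqref{dmu}. Then $d\asymp n\mu/\tau$, and therefore
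\begin{equation}\label{balance}
d\log(e+n/d)\asymp d\log(e\tau)\asymp n/\mu .
\end{equation}
We must show that the best reduced rule has $\sup\cR_n\asymp n/\mu$.

For the upper bound, let $\cE$ consist of the drifts which are constant, for each asset, on each of the $2^m$ intervals of each block $I_j$ with $j>m$. Then $\dim\cE\le Cd$. Replace $\ts$ on each interval by its smallest value there. This defines $\bar\theta\in\cE\cap B_R$, and~\eqref{dyadic} gives $|\bar\theta-\ts|^2\le2^{1-m}R^2\le C/\mu$. For $K=\cE\cap B_R$ we have $\omega_k(\bar\theta)\le\dim\cE/k$. By Theorem~\ref{oracle} and~\eqref{balance},
\[
\cR_n\le C\sum_{k\le n}\min\Big(1,\frac1\mu+\frac dk\Big)\le\frac{Cn}\mu .
\]

For the lower bound, consider a reduced rule with subspace $\cE$. Bounded values of $n$ are covered by Theorem~\ref{main}. As $d\ge cn^{1/3}$, we may thus assume $d\ge2$. For a unit vector $u\in\cC$, the payoff $e^{\varrho\,u\cdot x}$ belongs to $\cP^\uparrow$ and has $\ts=\varrho u$. By~\eqref{strong},
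\begin{equation}\label{bias}
\sup_{\cP^\uparrow}\cR_n\ge\tfrac12\,n\varrho^2\dist(u,\cE)^2 .
\end{equation}

Suppose first that $\dim\cE\le d/2$. One of the $d$ orthonormal vectors $e_{i,h}$ is then at distance at least $1/\sqrt2$ from $\cE$. By~\eqref{three}, it is a linear combination of three unit vectors $\one_k/\sqrt k$ of $\cC$, with coefficients whose absolute values add up to at most $4\sqrt{2\mu}$. One of these three vectors is at distance at least $1/(8\sqrt\mu)$ from $\cE$, and~\eqref{bias} gives $\sup\cR_n\ge cn/\mu$.

Suppose now that $\dim\cE>d/2$, and fix a unit vector $u\in\cC$. By~\eqref{bias}, we may assume $\dist(u,\cE)^2\le1/2$. Write $\varrho u=b^\perp+re_0$, with $b^\perp\in\cE^\perp$, $e_0$ a unit vector of $\cE$ and $r\ge\varrho/\sqrt2$. Complete $e_0$ into an orthonormal family $e_0,\dots,e_{d'}$ of $\cE$, where $d'=\lfloor d/2\rfloor$. With $s$ and the mask as in~\eqref{mask}, set
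\[
b(y)=b^\perp+\sqrt{r^2-|y|^2}\;e_0+\sum_{j=1}^{d'}y_je_j,\qquad
\delta^2=\frac{\min(\varrho^2/4,s^2)}{d'} .
\]
On the cube we have $|y|^2\le r^2/2$, so $b'$ has norm at most $\sqrt2$; also $|b(y)|=\varrho$. Each $b(y)$ is the image of $\varrho u$ by an orthogonal matrix fixing $\cE^\perp$. Hence $\cR_n(\phi_{b(y),\zeta})=\cR_n(\phi_{\varrho u,\zeta})$, and $\phi_{\varrho u,\zeta}\in\cP^\uparrow$. Proposition~\ref{lower} and~\eqref{balance} give $\sup_{\cP^\uparrow}\cR_n\ge c\,d'\log(1+cn/d')\ge cn/\mu$.
\end{proof}

\begin{remark}
Let $\Gamma=I$, $N\ge7$ and $n\le DN$. For the two matrices of~\cite{LL}, every reduced rule has a worst-case excess variance bounded away from zero. For the constant drift, $\dim\cE=D$, and the first case of the proof applies with $\mu=1$. For $A=I$, the second case applies with $d'=ND-1$.
\end{remark}

\section{Conclusion}

For increasing payoffs, the number of samples needed to learn the optimal drift is governed by $D\log N$ rather than by the dimension $DN$. A lazy projection on a cone achieves the minimax rate for independent assets. It uses one payoff evaluation per sample and does not give up any part of the optimal drift. On fine grids, no rotation invariant algorithm in a fixed subspace does as well.

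These results have limits. Algorithm~\ref{algo} needs the bounds in (A1), and the constants deteriorate as $L$ grows, so nothing is claimed about rare events. The lower bounds concern rules which see one value of the payoff per sample, and do not cover the estimators of~\cite{LL} which use two. For payoffs depending on $G$ alone, a factor $(\log n)^{2/3}$ separates our bounds when $n\le N^2$, and we give no lower bound beyond that range. We have not tested the algorithm numerically.

\end{document}
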